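# Geodesic Tracking without Curvature Compensation on Closed Surfaces and the King–Rosenau Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic tracking controllers and speed observers for mechanical systems carry a term that cancels the curvature of the configuration manifold. We ask when this term can be deleted without shrinking the set of stabilizing gains, and we answer the question for fully actuated systems without potential on smooth closed surfaces. The uncompensated proportional-derivative controller makes every geodesic locally exponentially stable for all positive scalar gains if and only if the surface has constant nonnegative curvature or is covered by a King–Rosenau sphere. By a known classification, these are exactly the time slices of ancient Ricci flows on closed surfaces. We also determine the closed surfaces on which a lower bound on the stiffness, proportional to the squared speed and independent of the damping, is sufficient. Both results hold for the uncompensated Aghannan–Rouchon observer as well.

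## I. Introduction

A fully actuated mechanical system without potential obeys $\nabla_{\dot q}\dot q=u$, and its free motions are geodesics. The simplest intrinsic feedback for following such a motion $q_*(\cdot)$ is the proportional-derivative (PD) law
$$u=-k_2\nabla F(q,q_*)-k_1(\dot q-P_{q_*}^{q}\dot q_*),\tag{1}$$
where $F$ is half the squared distance and $P$ is parallel transport. In flat space, any $k_1,k_2>0$ make $q_*$ locally exponentially stable (LES). Wu, Yi and Rantzer [1] linearize the closed loop intrinsically and add a curvature term that restores this conclusion on curved manifolds. The observer of Aghannan and Rouchon [2] contains the same kind of term, while Bullo and Murray [3] use a feedforward built from derivatives of a transport map.

Without compensation, the curvature along $q_*$ acts as a time-varying stiffness. Negative curvature can overpower the spring, and varying positive curvature can cause parametric resonance; see [4] for Floquet computations with related PD laws on a robot arm. One may therefore guess that only surfaces of constant nonnegative curvature tolerate all gains. We show that the guess misses exactly one family, the constant multiples of
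$$g=\frac{2\,(d\eta^2+d\phi^2)}{\cosh 2\eta+\cosh x_0},\qquad \eta\in\mathbb R,\quad \phi\in\mathbb R/2\pi\mathbb Z,\quad x_0>0.\tag{2}$$
These metrics extend smoothly to $S^2$. They are the King–Rosenau spheres [5], [6], called sausages in [7]. Together with the round spheres, they form all the ancient Ricci flows on $S^2$ [8].

The closest earlier results go from special geometries to special equations. The sinh-Gordon equation appears in the study of sausage models in [9], and classical constructions of finite-band potentials from integrable geodesic flows are reviewed in [10]. Our sufficiency proofs are computations of that type. The difficulty lies in necessity, since we start from a smooth metric with no symmetry or first integral. We know of no earlier classification in this direction. We borrow Kotani's theorem [11], Marchenko's representation of reflectionless potentials [12], and the Segal–Wilson tau function [13], which was applied to such potentials in [14]. The new step is to continue the surface up to a complex pole of its curvature and to recover the metric from the null geodesics that run into the pole.

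The paper makes three contributions, all for smooth closed surfaces.

- We classify the surfaces whose Jacobi equation has no resonance once the added stiffness is large (Theorem 1).
- We classify those with no resonance at any positive added stiffness (Theorem 2).
- We deduce necessary and sufficient conditions for deleting the curvature term from the controller of [1] and the observer of [2] (Theorem 3 and Corollaries 1 and 2).

*Notation.* $(M,g)$ is a smooth closed connected surface with Gauss curvature $K$, unit tangent bundle $SM$, geodesic flow $\varphi_t$ and geodesic spray $X$. A prime denotes the derivative along a unit speed geodesic. A Killing tensor is a smooth symmetric 2-tensor $B$ such that $B(v,v)$ is constant along geodesics. A sphere of revolution with *profile* $\Theta$ has the metric $dx^2/\Theta(x)+\Theta(x)d\theta^2$, $|x|\le x_0$. The Appendix lists the standard facts (A1)–(A4) that we use.

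## II. Nonresonance on Closed Surfaces

### A. Theory: Lyapunov Exponents and Moments

As Section III shows, the stability of (1) is governed by
$$Y''+(K+E)Y=0\tag{3}$$
along unit speed geodesics. Let $\Phi_t(E,v)$ be the fundamental matrix of (3) along $\varphi_tv$.

**Definition 1.** Let $\beta\ge0$. The surface is *nonresonant above $\beta$* if, for every $E>\beta$, we have $t^{-1}\log\|\Phi_t(E,v)\|\to0$ as $t\to\infty$ for Liouville almost every $v\in SM$.

This property is unaffected by finite coverings. Put $W=K+\beta$ and define functions on $TM$ by
$$\sigma_0=\tfrac12W,\qquad 2\sigma_{j+1}=-X\sigma_j+g(v,v)\sum_{a+b=j-1}\sigma_a\sigma_b.\tag{4}$$
On each tangent plane, $\sigma_j$ is a homogeneous polynomial of degree $j$. On unit vectors, (4) says that the formal series $m=\kappa-\sum_{j\ge0}\sigma_j\kappa^{-j-1}$ solves
$$m'+m^2+W=\kappa^2.\tag{5}$$

**Lemma 1.** If $M$ is nonresonant above $\beta$, there are $h>0$ and positive measures $\mu_v$ on $[-h,h]$, weakly continuous in $v\in SM$, with moments $\sigma_j(v)$. The function
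$$m(\kappa,v)=\kappa-\int\frac{d\mu_v(\lambda)}{\kappa-\lambda}$$
solves (5) for all $\kappa\notin[-h,h]$.

*Proof.* By Fubini's theorem, for almost every ergodic component of the Liouville measure, the Lyapunov exponent of (3) vanishes at almost every $E>\beta$. By (A1), the operator $-d^2/dt^2-W(\varphi_tv)$ is reflectionless on $(0,\infty)$ for $v$ in an invariant set of full measure. Its spectrum lies in $[-h^2,\infty)$, where $h^2=1+\max|W|$.

Now (A2) supplies $\mu_v$ such that $m$ is a Weyl function for $\kappa$ in the second quadrant. Weyl functions solve (5), and the time-integrated form of (5) persists for all $\kappa\notin[-h,h]$ by analyticity. Expanding at $\kappa=\infty$ identifies the moments. The $\sigma_j$ are continuous and moments determine a compactly supported measure, so weak limits extend the conclusion to every $v$. ∎

Products of two solutions of (3) are annihilated by the operator
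$$\mathcal L_EG=G'''+4(K+E)G'+2K'G.$$

**Lemma 2.**

(a) Suppose that $G>0$ is smooth on $SM$, that $\mathcal L_EG=0$, and that
$$\delta:=\tfrac12GG''+(K+E)G^2-\tfrac14G'^2>0.$$
Then $\Phi_t(E,v)$ is bounded uniformly in $t$ and $v$.

(b) If $M$ is nonresonant above $\beta$, then $\Phi_t(E,v)$ is bounded uniformly in $t$ and $v$ for each $E>\beta$.

(c) Let $M$ be nonresonant above $\beta$, and let $G(E,t)$ be a polynomial in $E$ that solves $\mathcal L_EG=0$ along a geodesic. Then the roots of $G(\cdot,t)$ in $(\beta,\infty)$ do not depend on $t$.

*Proof.* (a) The form $GY'^2-G'YY'+(\frac12G''+(K+E)G)Y^2$ has derivative $\frac12(\mathcal L_EG)Y^2=0$ and determinant $\delta$. It is uniformly positive definite on $SM$.

(b) Take $\kappa=i\sqrt{E-\beta}$. Then $m$ is continuous on $SM$ and $\operatorname{Im}m\ge|\kappa|$. The solution $Y=\exp\int_0^tm$ has constant Wronskian $|Y|^2\operatorname{Im}m$. Hence $\operatorname{Re}Y$ and $\operatorname{Im}Y$ form a basis of solutions that is bounded together with its derivatives, and whose Wronskian is bounded below.

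(c) For $E>\beta$, the positive function
$$\Gamma=\frac{|\kappa|}{\operatorname{Im}m}=\Big(1+\int\frac{d\mu(\lambda)}{E-\beta+\lambda^2}\Big)^{-1}$$
is proportional to $|Y|^2$, so $\mathcal L_E\Gamma=0$. For large $E$ it is a power series in $1/E$ starting with $1$. The leading coefficient of any Laurent series in $1/E$ annihilated by $\mathcal L_E$ is independent of $t$. Subtracting constant multiples of $E^j\Gamma$ from $G$, for decreasing $j$, shows that $G/\Gamma$ is independent of $t$ for large $E$. By analyticity this holds for all $E>\beta$. ∎

### B. Continuation to Complex Surfaces

By a *holomorphic surface* we mean a connected complex 2-manifold $\Sigma$ with a nondegenerate holomorphic symmetric form $g$. Curvature, geodesics and the functions (4) are defined by the usual formulas. A vector is *unit* if $g(v,v)=1$ and *null* if $g(v,v)=0$.

**Definition 2.** $\Sigma$ is *tame* if on every compact subset of $T\Sigma$ there is a constant $C$ with
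$$|\sigma_j|\le C^{j+1}\quad\text{for all } j.\tag{6}$$

For null $v$ and $j\ge1$, (4) gives $X^jK(v)=2(-2)^j\sigma_j(v)$. Thus, *along a null geodesic of a tame surface, $K$ extends to an entire function of the affine parameter, of locally uniformly bounded exponential type.*

We use two elementary facts. The first is Bernstein's inequality: a polynomial of degree $j$ that is bounded by $1$ on a fixed real or complex ball is bounded by $C^j$ on any fixed bounded complex set.

The second concerns (4) on unit vectors. There it is an ordinary differential equation for the sequence $(\sigma_j)$, with a continuous quadratic right side, in the Banach space with norm $\sum|\sigma_j|R^{-j}$. So if (6) holds at a unit vector $v$, the Taylor series of the functions $\sigma_j(\varphi_tv)$ converge on a common disc and satisfy (6) there with a new constant. The disc and the constant depend only on $C$. For small $t$ and large $\kappa$, the solution of
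$$\psi''+W\psi=\kappa^2\psi,\qquad\psi(0)=1,\quad\psi'(0)=m(\kappa,v)$$
is therefore $\exp\int_0^tm$, and it has the form
$$\psi=e^{\kappa t}\Big(1+\sum_{j\ge1}\alpha_j(t,v)\kappa^{-j}\Big).\tag{7}$$

**Lemma 3.** If (6) holds on a nonempty open set of unit vectors of a holomorphic surface $\Sigma$, then $\Sigma$ is tame.

*Proof.* Let $U$ be the largest open subset of $\Sigma$ over which (6) holds on compact sets. By homogeneity and Bernstein's inequality, any open set of unit vectors satisfying (6) projects into $U$. In particular $U\ne\emptyset$.

Let $q\in\overline U$. Some point of $U$ is joined to $q$ by a short non-null geodesic. Hence there are an open set $V$ of unit vectors satisfying (6), a disc of complex times about $0$ on which their flow is defined, and a time $t_1$ in that disc such that $\varphi_{t_1}V$ contains a vector at $q$.

The Laurent coefficients of $e^{-\kappa t}\psi$ in $\kappa$ are holomorphic in $t$, so (7) persists throughout the disc. Thus $\psi'/\psi=\kappa+O(1/\kappa)$ is holomorphic for large $\kappa$, locally uniformly in $(t,v)$. It solves (5), so its coefficients are $-\sigma_j(\varphi_tv)$. Cauchy's estimates give (6) locally on $\varphi_{t_1}V$. Therefore $q\in U$, and $U=\Sigma$. ∎

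**Lemma 4.** If $M$ is nonresonant above $\beta$, then $g$ is real analytic and its local complexifications are tame.

*Proof.* Lemma 1 gives (6) on $SM$. For $R>h$, the sequence $(\sigma_j(\varphi_tv))$ solves the Banach space equation, so it is analytic in $t$ on a uniform disc. With Bernstein's inequality, this shows that $K(\exp_qv)=\sum X^jK(v)/j!$ is analytic near $v=0$.

Let $\rho(v)=J(1)$, where $\ddot J+|v|^2K(\exp_qtv)J=0$, $J(0)=0$ and $\dot J(0)=1$. Then $(\rho-1)/|v|^2$ is analytic, and so is
$$\exp_q^*g=|dv|^2+\frac{\rho^2-1}{|v|^2}(v_1dv_2-v_2dv_1)^2.$$
Isometries of analytic metrics are analytic, so normal coordinates form an analytic atlas.

Let $\Sigma_0$ be a local complexification. By Bernstein's inequality, (6) holds on bounded sets of complex vectors at real points. Let $v_0$ be a nonreal unit vector at a real point $q_0$. Its real and imaginary parts are independent, so $T_{q_0}M+\mathbb Cv_0=T_{q_0}\Sigma_0$. By the submersion theorem, the vectors $\varphi_tv$, with $t$ small and complex and $v$ a unit vector near $v_0$ at a real point, cover an open set of unit vectors. They satisfy (6), and Lemma 3 applies. ∎

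Call a holomorphic surface a *continuation* of $M$ if it is linked to a local complexification by a finite chain of holomorphic surfaces in which consecutive members have isometric open subsets. By Lemmas 3 and 4, all continuations of a nonresonant surface are tame.

The next lemma is the Segal–Wilson construction with parameters. It is proved in the Appendix.

**Lemma 5.** Each unit vector of a tame surface has a neighborhood $V$ in the unit tangent bundle with the following property. There is a holomorphic function $\tau$ on $\mathbb C\times V$ such that $\tau(0,v)=1$, $|\tau|\le e^{C(1+|t|)^2}$, and, for small $t$,
$$W(\varphi_tv)=2\,\partial_t^2\log\tau(t,v).$$
If $J''+KJ=0$ with fixed initial data, then $\tau J$ extends holomorphically to $\mathbb C\times V$.

In particular, along a unit speed geodesic $K$ extends meromorphically to $\mathbb C$ and has no residues. If it has no poles, then $\log\tau$ is a polynomial of degree at most two and $K$ is constant along that geodesic.

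### C. A Normal Form at a Pole

We will use metrics in Walker form,
$$g=2\,dw\,ds-\Theta(s,w)\,dw^2,\qquad K=-\tfrac12\Theta_{ss},\tag{8}$$
with $s\in\mathbb C$ and $w$ in a disc. With $p=\dot s-\Theta\dot w$, the geodesic equations are
$$\ddot w=-\tfrac12\Theta_s\dot w^2,\qquad\dot p=-\tfrac12\Theta_w\dot w^2.\tag{9}$$
The lines $w=\text{const}$ are null geodesics with affine parameter $s$.

The substitution $\hat w=\hat w(w)$, $\hat s=s/\hat w_w+c(w)$ preserves the form (8). It replaces $\Theta$ by $\Theta/\hat w_w^2$ plus a function affine in $s$. That function is independent of $s$ when $\hat w_w$ is constant.

**Lemma 6.** Suppose that (8) is tame and that, with $\zeta=e^s$,
$$\Theta=\zeta^{-2}\Big(1+\sum_{\gamma>0}c_\gamma(w)\zeta^\gamma\Big)$$
is a finite sum with rational exponents. Then $c_\gamma\equiv0$ unless $\gamma\in\{2,3,4,\dots\}$.

*Proof.* At unit speed, $\dot s^2=p^2+\Theta$ and $\dot w=1/(\dot s+p)$. With $Q=\dot\zeta=(\zeta^2\Theta+\zeta^2p^2)^{1/2}$, the geodesic equations become
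$$\frac{dt}{d\zeta}=\frac1Q,\qquad\frac{dw}{d\zeta}=\frac{\zeta}{Q(Q+p\zeta)},\qquad\frac{dp}{d\zeta}=-\frac{\zeta^2\Theta_w}{2Q(Q+p\zeta)^2}.$$
Take the branch $Q=1$ at $\zeta=0$. The system is holomorphic in a root of $\zeta$, so it has a solution with $(t,w,p)=(0,w_0,0)$ at $\zeta=0$.

Let $\gamma$ be the smallest forbidden exponent that occurs, and choose $w_0$ with $c:=c_\gamma(w_0)\ne0$. Mark with a superscript $0$ the solution obtained after deleting all terms with exponents at least $\gamma$. It is holomorphic in $\zeta$, and $t^0=\zeta+O(\zeta^3)$. Its curvature, as a function of its own time, is therefore a meromorphic function $K^0(t)=-2t^{-2}+O(1)$.

Gronwall's inequality gives $(w,p)-(w^0,p^0)=O(\zeta^{\gamma+1})$. Hence, as $\zeta\downarrow0$,
$$t=t^0-\frac{c+o(1)}{2(\gamma+1)}\zeta^{\gamma+1},\qquad K=K^0(t^0)-\frac{(\gamma-2)^2c+o(1)}{2}\zeta^{\gamma-2}.$$
Eliminating $t^0$ yields
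$$K(t)-K^0(t)=-\frac{\gamma^2(\gamma-3)}{2(\gamma+1)}\,c\,t^{\gamma-2}(1+o(1)).$$
By Lemma 5, the left side is meromorphic and has no residue. This is impossible if $\gamma=1$ or $\gamma\notin\mathbb Z$. ∎

**Proposition 1.** Let $M$ be nonresonant above $\beta$, with $K$ nonconstant. Then $M$ has a continuation of the form (8) satisfying one of the following.

(i) $\Theta_{sss}=4\Theta_s$.

(ii) $\Theta$ is independent of $w$. It is either a polynomial of degree $3$ or $4$, or it equals $e^{-2s}+a_0+a_\ell e^{\ell s}$ with $\ell\in\{1,4\}$ and $a_\ell\ne0$.

*Proof.* *Step 1: reaching a pole.* Apply Lemma 5 near a vector along whose geodesic $K$ is nonconstant. Then $\tau$ has zeros. By Weierstrass preparation, there is a zero $(t_0(v_0),v_0)$ near which $\tau$ equals $(t-t_0(v))^N$ times a nonvanishing function, with $t_0$ holomorphic. With $r=t-t_0(v)$, the function $K+2Nr^{-2}$ is holomorphic there.

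All Jacobi fields are meromorphic, so the indicial roots are integers $-n$ and $n+1$, where $n\ge1$. All Jacobi fields along $v_0$, outside one line, have a pole of order $n$.

Choose a holomorphic curve orthogonal to $v_0$, with unit normal $v(\theta)$ and $v(0)=v_0$. Its Fermi coordinates give
$$g=dt^2+J(t,\theta)^2d\theta^2.$$
We choose its geodesic curvature so that $J(\cdot,0)$ has a pole at $t_0(v_0)$. Then $r^nJ$ is holomorphic and nonzero near that point. By Lemma 5, $J$ is meromorphic for $t\in\mathbb C$ and small $\theta$. Removing the zeros of $\tau$ and $\tau J$ leaves a continuation of $M$.

*Step 2: null coordinates.* The two families of null curves solve $d\theta/dt=\pm i/J$. These equations are holomorphic across $r=0$, and their solutions cross $r=0$ transversally. Take a first integral $w$ of the first family, so that $dw=\chi\,(d\theta-i\,dt/J)$ with $\chi\ne0$. Then $(r,w)$ are coordinates, and
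$$g=2\,dw\,\omega,\qquad\omega=\frac{J(J\,d\theta+i\,dt)}{2\chi}=r^{-n}U\,dr+Z\,dw.$$
Here $U$ is holomorphic and nonzero, and $Z$ has poles only on $r=0$. Integrating at fixed $w$, put $s=\int r^{-n}U\,dr$. This gives (8) locally, with $\Theta=2(\partial_ws-Z)$. By tameness, $K$ is entire of exponential type in $s$.

Suppose $n\ge2$. On the sector $|\arg r|<3\pi$, the function $s\sim cr^{1-n}$ takes every sufficiently large value. Thus $|K|\asymp|s|^{2/(n-1)}$, and $K$ is a polynomial in $s$ of degree $2/(n-1)$. This forces $n\in\{2,3\}$. After a substitution,
$$\Theta=s^d+\sum_{k\le d-2}a_k(w)s^k,\qquad d\in\{3,4\}.\tag{10}$$

Suppose $n=1$. Reparametrize $w$ so that $U(0,w)=1$. Then $s-\log r$ is holomorphic, so $(\zeta,w)$ with $\zeta=e^s$ are coordinates at the pole, in which $\Theta$ and $K$ are meromorphic. Hence $K$ is $2\pi i$-periodic in $s$. A periodic entire function of exponential type is a Laurent polynomial in $\zeta$. So $K$, and with it $\Theta$, is a Laurent polynomial with lowest exponent $-2$. A translation of $s$ makes the coefficient of $\zeta^{-2}$ in $\Theta$ equal to $1$.

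In both cases, (8) now defines a continuation of $M$ for all $s\in\mathbb C$.

*Step 3: the exponents when $n=1$.* Lemma 6 excludes the exponent $-1$. If no exponent is positive, then (i) holds.

Otherwise let $\ell>0$ be the largest exponent. Apply Lemma 6 again, after the substitution $(\hat s,\hat w)=(-\ell s/2,-2w/\ell)$ and a translation. It shows that every other exponent lies in $\{0,-\ell/2,-\ell,-3\ell/2,\dots\}$. Since $-2$ occurs, we obtain
$$\Theta=e^{-2s}+a_0(w)+a_\ell(w)e^{\ell s},\qquad\ell\in\{1,2,4\}.\tag{11}$$
If $\ell=2$, then (i) holds.

Steps 2 and 3 apply equally to the second null family. We may assume that neither family gives (i).

*Step 4: independence of $w$.* The second family solves $dw/ds=2/\Theta$. On it $p=-\dot s$, so by (9) its affine parameter $\tilde s$ satisfies
$$\frac d{ds}\log\frac{d\tilde s}{ds}=-\frac{2\Theta_w}{\Theta^2}.$$
Suppose that $\Theta_w\not\equiv0$. Let $a_k$ be the nonconstant coefficient of lowest index in (11), or of highest index in (10). Choose $w_0$ with $c:=\partial_wa_k(w_0)\ne0$.

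In case (11), follow the curve with $w\to w_0$ as $\zeta\to0$. We can normalize $\tilde s$ so that
$$w-w_0\sim\zeta^2,\qquad\tilde s-s\sim-\frac{2c\,\zeta^{k+4}}{(k+4)^2}.$$
It follows that
$$-2K-\Theta_{ss}(\tilde s,w_0)\sim c\Big(k^2-\frac{16}{(k+4)^2}\Big)e^{(k+2)\tilde s}.$$
The coefficient is nonzero and $k+2\in\{2,3,6\}$. However, $\tilde s=\log r+O(1)$, so Step 3 for the second family makes the left side a combination of $e^{-2\tilde s}$, $e^{\tilde s}$ and $e^{4\tilde s}$. This is a contradiction.

In case (10), follow the curve with $w\to w_0$ as $s\to\infty$. It is holomorphic in $1/s$, and
$$w-w_0\sim-\frac{2s^{1-d}}{d-1},\qquad\tilde s-s\sim-\frac{2c\,s^{k-2d+2}}{(2d-1-k)(2d-2-k)}.$$
It follows that
$$-2K-\Theta_{ss}(\tilde s,w_0)\sim 2c\Big(\frac{d(d-1)(d-2)}{(2d-1-k)(2d-2-k)}-\frac{k(k-1)}{d-1}\Big)\tilde s^{\,k-d-1}.$$
The bracket is positive for $k\le1$ and equals $8/15$ for $(d,k)=(4,2)$. By tameness the left side is entire in $\tilde s$. It is also nonzero and tends to zero at infinity, which is impossible.

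Hence $\Theta_w\equiv0$, and (ii) holds. ∎

**Remark 1.** The exponent patterns found in Step 3 are those of the Liouville, sinh-Gordon and Tzitzéica equations. Zhiber and Shabat [15] obtained the same list for wave equations with higher symmetries.

### D. Classification

**Theorem 1.** A smooth closed connected surface is nonresonant above some $\beta\ge0$ if and only if one of the following holds.

(I) $K$ is the trace of a Killing tensor.

(II) The surface is covered by a sphere of revolution whose profile is an even quartic polynomial.

*Proof.* We may assume that $M$ is oriented, since the tensor constructed below does not depend on the orientation. Write $v=v^++v^-$ for the decomposition of a vector along the two null directions.

($\Longrightarrow$) Constant curvature satisfies (I), so we may apply Proposition 1.

In case (i), $v^+=\nu\partial_s$ with $\nu=\dot s-\frac12\Theta\dot w$, and (9) gives $\dot\nu=\frac14\Theta_s\,g(v,v)$. Also $K_{ss}=4K$ and $K_s=-2\Theta_s$. Hence the function $b:=\operatorname{Hess}K(v^+,v^+)/K=4\nu^2$ satisfies
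$$Xb=-g(v,v)\,dK(v^+).\tag{12}$$
This meromorphic identity continues to the local complexifications of $M$.

For $v=v^+$ it gives $X^{2j}K=b^jK$. Tameness then bounds $b$ on $\{K\ne0\}$, uniformly on compact sets of vectors. So $b$ extends holomorphically across $\{K=0\}$. Consequently
$$B=Kg+K^{-1}\big(\operatorname{Hess}K-\tfrac12\Delta K\,g\big)$$
is smooth on $M$ and has trace $2K$. On $SM$ we have $B(v,v)=b+\bar b+K$, whose derivative vanishes by (12) and its conjugate. This proves (I).

In case (ii), the Killing field $\partial_w$ continues back to $M$ by (A3). As $K$ is nonconstant, local Killing fields are unique up to a constant factor. We thus obtain a real Killing field $\xi$ on the universal cover. Let $x$ be its Hamiltonian with respect to the area form.

The field $\partial_w$ has Hamiltonian $\pm is$ and squared length $-\Theta$. Therefore $|\xi|^2$ is a function of $x$, again denoted by $\Theta$, with $K=-\frac12\Theta_{xx}$. This function is a polynomial of degree $3$ or $4$, or
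$$\Theta=c_0+c_1e^{\lambda x}+c_2e^{-2\lambda x},\qquad c_1c_2\lambda\ne0.$$
In the latter case $\lambda$ is real, because $\Theta$ is real.

Deck transformations act on $x$ by affine maps that preserve the function $K(x)$, and there are at most two such maps. Hence $x$ and $\xi$ descend to a finite cover of $M$. There $\xi$ vanishes at a maximum of $x$. All zeros of a Killing field have index one, so this cover is a sphere of revolution with profile $\Theta$.

We now impose the closing conditions in (A4). In the exponential case they read
$$c_1\sinh\lambda x_0=c_2\sinh2\lambda x_0,\qquad c_1\cosh\lambda x_0=2c_2\cosh2\lambda x_0.$$
The determinant of this system is $-2\sinh^3\lambda x_0\ne0$, so this case does not occur. In the polynomial case, the odd part of $\Theta$ has double zeros at $\pm x_0$ and therefore vanishes. This proves (II).

($\Longleftarrow$) It suffices to solve $\mathcal L_EG=0$ by a quadratic polynomial in $E$ with smooth coefficients on $SM$ and a positive constant leading coefficient. Lemma 2(a) then applies for all large $E$.

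In case (I), normalize $\operatorname{tr}B=2K$. On $SM$ put
$$b=B(v^+,v^+),\qquad f=dK(v^+),\qquad y=b+\bar b.$$
The function $B(v,v)=y+K$ is a first integral. Separating Fourier modes on the circles of $SM$ gives $b'=-f$.

The Hamiltonian flow of a first integral maps geodesics to geodesics, so $Bv$ is a Jacobi field. Its normal component gives
$$(b-\bar b)''+K(b-\bar b)=0.\tag{13}$$
Since $f'=\operatorname{Hess}K(v^+,v^+)+\frac14\Delta K$, equation (13) says that the trace-free Hessian of $K$ is $KA$, where $A=B-Kg$.

The trace of the Killing equation gives $\operatorname{div}A=-2\,dK$. The trace-free Hessian has divergence $\frac12d\Delta K+K\,dK$. Hence
$$\tfrac12(\Delta K)'=-3KK'+A(\nabla K,v)=-3KK'-2(|b|^2)',$$
where we used $A(\nabla K,v)=2(b\bar f+\bar bf)$. Differentiating $K''=Ky+\frac12\Delta K$ now yields
$$K'''=K'y-4KK'-2(|b|^2)'.\tag{14}$$
Set
$$G=(4E+y)^2-4|b|^2=16E^2+8yE+(b-\bar b)^2.\tag{15}$$
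The coefficients of $E^2$, $E$ and $1$ in $\mathcal L_EG$ vanish by $y'=-K'$, (14) and (13), respectively.

In case (II), write $K=K_0+\varepsilon x^2$. By (A4),
$$K''=-K^2-2K_0K+c,\qquad c=3K_0^2+2\varepsilon(\Theta(0)-p^2),$$
where $p$ is Clairaut's integral. Substitution shows that $\mathcal L_EG=0$ for
$$G=E^2-\tfrac12(K+5K_0)E+\tfrac14(K+2K_0)^2-\tfrac34c.\tag{16}$$
This completes the proof. ∎

**Remark 2.** Class (I) contains nonflat tori. For example, take $dx^2/\Theta+\Theta\,d\theta^2$ with $\Theta=2+\cos x$. Its curvature is an affine function of $|\partial_\theta|^2$.

**Theorem 2.** A smooth closed connected surface is nonresonant above $0$ if and only if it has constant nonnegative curvature or is covered by a King–Rosenau sphere.

*Proof.* ($\Longrightarrow$) By Lemma 1, $K=2\sigma_0\ge0$. If $K(q)=0$, then $\mu_v=0$ for every unit vector $v$ at $q$. The zero sequence is an equilibrium of (4), so $K$ vanishes on all geodesics through $q$, hence on $M$. We may therefore assume that $K$ is positive and nonconstant, and pass to the cover $S^2$. Apply Theorem 1.

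In case (II), the polynomial (16) equals $E(E-3K_0)$ along the equator. It therefore has a positive root at the initial point of a geodesic that leaves the equator at a small angle. By Lemma 2(c), this root is fixed along the geodesic. Then (16) forces $K$ to be constant along it, contradicting $\varepsilon\ne0$.

In case (I), $b\not\equiv0$ because $b'=-f$. Note that $|b|$ depends only on the base point. The roots of (15) are $(\pm2|b|-y)/4$, and the smaller one is nonpositive. Where $b\ne0$, the larger root is positive in all but two directions. By Lemma 2(c), it is constant along the corresponding geodesics. Since $y+K$ is a first integral, $K+2|b|$ is equal to a constant $c$ on some open set.

The eigenvalues of $B$ are $K\pm2|b|$. Hence, locally,
$$cg-B=\xi^\flat\otimes\xi^\flat,\qquad|\xi|^2=2(c-K).$$
As $g(\xi,v)^2$ is a first integral, $\xi$ is a Killing field. By analyticity and (A3), the field and the identity for its length extend to $S^2$. The corresponding profile satisfies $\Theta=2c+\Theta_{xx}$ and $\Theta(\pm x_0)=0$. Up to rescaling the metric,
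$$\Theta=2(\cosh x_0-\cosh x).\tag{17}$$
The substitution $\tanh(x/2)=\tanh(x_0/2)\tanh\eta$, $\phi=\theta\sinh x_0$ turns this metric into (2).

($\Longleftarrow$) The case of constant curvature is immediate. For (17) we have $K=\cosh x$ and $x'^2=2(K_*-K)$, where $K_*=\cosh x_0-p^2/2\ge1$. Thus $K''=-3K^2+2K_*K+1$. The function $G=E+\frac12(K_*-K)$ satisfies $\mathcal L_EG=0$, with
$$\delta=E\Big(E+\frac{K_*-1}2\Big)\Big(E+\frac{K_*+1}2\Big).$$
Lemma 2(a) applies for every $E>0$. ∎

**Remark 3.** An ancient Ricci flow on a closed surface has $K\ge0$. By [8], the metrics in Theorem 2 are therefore exactly the time slices of such flows. Our proof does not use the flow, but one trace of it is visible. For $\beta=0$ and $K>0$, the moment inequality $\sigma_1^2\le\sigma_0\sigma_2$ reads $\operatorname{Hess}\log K+Kg\ge0$. This is Hamilton's matrix Harnack inequality for ancient solutions on surfaces.

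## III. Application to Euler–Lagrangian Systems

### A. Tracking Controllers without Compensation

Consider $\nabla_{\dot q}\dot q=u$ under the feedback (1), with $q_*$ a geodesic. As in [1], LES refers to the Sasaki distance on $TM$, with constants independent of the initial time.

**Theorem 3.** For a smooth closed connected surface and $\beta\ge0$, the following are equivalent.

(a) The surface is nonresonant above $\beta$.

(b) Every geodesic $q_*$ is LES under (1) whenever $k_1>0$ and $k_2>\beta|\dot q_*|^2$.

If they fail, there are gains $k_1>0$ and $k_2>\beta$ for which the linearization grows exponentially along a set of unit speed geodesics of positive Liouville measure.

*Proof.* Let $J$ be a variation along $q_*$. At $q=q_*$ we have $\nabla_J\nabla F=J$ and $\nabla_J(P_{q_*}^q\dot q_*)=0$; compare [1, Section III-A]. The tangential and normal components of $J$ therefore obey
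$$\ddot z_1+k_1\dot z_1+k_2z_1=0,\qquad\ddot z_2+k_1\dot z_2+(k_2+|\dot q_*|^2K)z_2=0.\tag{18}$$
Constant geodesics are LES for all positive gains. For the others, rescaling time reduces the problem to unit speed. Then $Y=e^{k_1t/2}z_2$ solves (3) with $E=k_2-k_1^2/4$.

Assume (a), and for $E\in\mathbb C$ put
$$L(E)=\lim_{t\to\infty}t^{-1}\log\sup_v\|\Phi_t(E,v)\|.$$
Along $t=2^j$ this is a decreasing limit of nonnegative continuous subharmonic functions, so $L$ is subharmonic. By Lemma 2(b), it vanishes on $(\beta,\infty)$.

Let $\kappa=\sqrt{\beta-E}$ with $\operatorname{Re}\kappa\ge0$. Gronwall's inequality for $Y'\pm\kappa Y$ gives
$$L(E)\le\operatorname{Re}\kappa+\max|W|/|\kappa|.\tag{19}$$
On $\mathbb C\setminus[\beta,\infty)$, the subharmonic function $L-\operatorname{Re}\kappa$ is thus bounded above. Its upper limit is nonpositive at infinity and at every boundary point except possibly $\beta$. The extended maximum principle gives $L\le\operatorname{Re}\kappa$.

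For $k_2>\beta$, it follows that $L(k_2-k_1^2/4)<k_1/2$. So (18) is uniformly exponentially stable. In normal coordinates about $q_*(t)$, taken in a parallel frame, the nonlinear remainder is uniformly quadratic by compactness. Lyapunov's indirect method gives (b).

Suppose that (a) fails. Lyapunov exponents of (3) exist almost everywhere and are nonnegative. Hence, for some $E>\beta$ and $\epsilon>0$, they exceed $\epsilon$ on a set of positive measure. With $k_1=\epsilon$ and $k_2=E+\epsilon^2/4$, system (18) grows exponentially on that set. These geodesics are not LES, since LES would bound the derivative of the closed-loop flow. ∎

Theorems 1–3 together answer the question of the Introduction.

**Corollary 1.** On a smooth closed connected surface, (1) makes every geodesic LES for all $k_1,k_2>0$ if and only if the surface has constant nonnegative curvature or is covered by a King–Rosenau sphere. Some condition $k_2>\beta|\dot q_*|^2$ guarantees LES of all geodesics for every $k_1>0$ if and only if (I) or (II) holds.

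**Remark 4.** On the surfaces of Theorem 2, the proof shows that the largest exponent of (18) is $-k_1/2+\operatorname{Re}\sqrt{k_1^2/4-k_2}$ at every speed. This is also the exponent with compensation.

**Remark 5.** Uniformity in the damping is essential to the second statement of Corollary 1. For fixed speed and fixed $k_1>0$, estimate (19) shows that a large enough $k_2$ works on every closed surface.

### B. Speed Observers without Compensation

Let $q(\cdot)$ be a measured geodesic. Deleting the curvature term from the observer of [2] leaves
$$\dot{\hat q}=\hat v-k_1\nabla F(\hat q,q),\qquad\nabla_{\dot{\hat q}}\hat v=-k_2\nabla F(\hat q,q).\tag{20}$$

**Corollary 2.** Theorem 3 and Corollary 1 hold for the solution $(\hat q,\hat v)=(q,\dot q)$ of (20), with $q$ in place of $q_*$.

*Proof.* Let $J$ be the variation of $\hat q$. By the first equation, the covariant variation of $\hat v$ is $DJ/dt+k_1J$. Substituting this into the variation of the second equation gives (18). The rest of the proof is unchanged. ∎

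## IV. Conclusion

For free motions on closed surfaces, curvature compensation can be omitted at all positive gains exactly in constant nonnegative curvature and on the King–Rosenau spheres and their quotients. Allowing a stiffness threshold independent of the damping enlarges the list to classes (I) and (II). The argument relies on the two null foliations of a surface, and we leave open higher dimensions and systems with potential. A direct explanation of the agreement with ancient Ricci flows would also be of interest.

## Appendix

For a bounded continuous real potential $\mathcal V$ and $\operatorname{Im}z>0$, let $Y_\pm$ solve $-Y''+\mathcal VY=zY$ and be square integrable at $\pm\infty$. The Weyl functions are $m_\pm(z)=\pm Y_\pm'(0)/Y_\pm(0)$. The operator is *reflectionless* on an interval if $m_+(z+i0)=-\overline{m_-(z+i0)}$ almost everywhere on it. This property is invariant under translations of $\mathcal V$.

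**(A1)** (Kotani [11].) Suppose that the Lyapunov exponent of an ergodic family of uniformly bounded potentials vanishes almost everywhere on an interval. Then almost every member is reflectionless there.

**(A2)** (Marchenko; see [12, Theorem 4.1].) Suppose that the operator is reflectionless on $(0,\infty)$ with spectrum in $[-h^2,\infty)$. Then there is a positive measure $\mu$ on $[-h,h]$, of mass at most $h^2$, such that $m_+(-\kappa^2)=\kappa+\int d\mu(\lambda)/(\lambda-\kappa)$ for $\kappa$ in the second quadrant.

**(A3)** (Nomizu [16].) A germ of a Killing field of an analytic metric continues along every path. The same holds for holomorphic metrics. Indeed, Killing fields correspond to parallel sections $(\xi,\nabla\xi)$ of an analytic linear connection. Radial transport extends a parallel germ analytically to a coordinate ball, where it remains parallel by the identity theorem.

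**(A4)** Let $\xi\ne0$ be a Killing field on $S^2$, with Hamiltonian $x$ centered to have range $[-x_0,x_0]$. Then the metric is that of a sphere of revolution with $\xi=\partial_\theta$, profile $\Theta=|\xi|^2$ and curvature $K=-\frac12\Theta_{xx}$. Smoothness at both poles requires
$$\Theta(\pm x_0)=0,\qquad\Theta_x(x_0)+\Theta_x(-x_0)=0.$$
Along unit speed geodesics, $p=g(\xi,v)$ is constant, $x'^2=\Theta-p^2$ and $x''=\frac12\Theta_x$.

*Proof of Lemma 5.* Choose $V$ and a large $R$ such that the series $m(\kappa,v)$ converges uniformly for $v\in V$ and $|\kappa|\ge R/2$. Split $L^2(\{|\kappa|=R\})=H_+\oplus H_-$ into nonnegative and negative powers, with projections $\Pi_\pm$.

Write $u\in H_+$ as $u_0+\kappa u_1$ with $u_0,u_1$ even, and put $\iota u=u_0+mu_1$. For large $R$, the operator $\Pi_+\iota$ is close to the identity. The range of $\iota$ is then the graph of $T=\Pi_-\iota(\Pi_+\iota)^{-1}$. Since $m-\kappa$ is bounded and holomorphic outside the circle of radius $R/2$, the singular values of $T$ are $O(2^{-j})$. On $H_+$ define
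$$\mathcal D(t)=I+e^{\kappa t}\Pi_+e^{-\kappa t}T,\qquad\tau=\det\mathcal D.$$
Both $\tau$ and $\tau\mathcal D^{-1}$ are holomorphic on $\mathbb C\times V$. Moreover $\tau(0,v)=1$, and
$$|\tau|\le\prod_{j\ge0}\big(1+Ce^{2R|t|}2^{-j}\big)\le e^{C_1(1+|t|)^2}.$$

For small $t$, write $\psi=Y_0+mY_1$. Here $Y_0,Y_1$ are the fundamental solutions of $Y''+WY=\kappa^2Y$, which are entire in $\kappa^2$. Thus $\psi=u+Tu$ with $u=\Pi_+\iota(Y_0+\kappa Y_1)$. By (7), $\Pi_+e^{-\kappa t}\psi=1$, which means $\mathcal Du=e^{\kappa t}$. Hence $\tau Y_0$ and $\tau Y_1$ extend holomorphically to $\mathbb C\times V$. Evaluating at $\kappa^2=\beta<R^2$ proves the assertion on Jacobi fields.

Finally, let $[\,\cdot\,]_{-1}$ denote the coefficient of $\kappa^{-1}$. Since $(\kappa\Pi_+-\Pi_+\kappa)f=-[f]_{-1}$, the operator $\partial_t\mathcal D$ is the rank one map $f\mapsto-[e^{-\kappa t}Tf]_{-1}e^{\kappa t}$. Therefore
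$$\partial_t\log\tau=\operatorname{tr}(\mathcal D^{-1}\partial_t\mathcal D)=-[e^{-\kappa t}Tu]_{-1}=-\alpha_1.$$
Substituting (7) into the equation for $\psi$ gives $W=-2\alpha_1'$. Hence $W=2\partial_t^2\log\tau$. ∎

## References

[1] D. Wu, B. Yi and A. Rantzer, "Stability analysis of trajectories on manifolds with applications to observer and controller design," arXiv:2306.12256, 2023.

[2] N. Aghannan and P. Rouchon, "An intrinsic observer for a class of Lagrangian systems," *IEEE Trans. Automat. Control*, vol. 48, pp. 936–945, 2003.

[3] F. Bullo and R. M. Murray, "Tracking for fully actuated mechanical systems: a geometric framework," *Automatica*, vol. 35, pp. 17–34, 1999.

[4] B. Sandeep Reddy and A. Ghosal, "Robustness analysis of a simple and augmented proportional plus derivative controller in trajectory following robots using the Floquet theory," *J. Comput. Nonlinear Dynam.*, vol. 13, 2018.

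[5] J. R. King, "Exact polynomial solutions to some nonlinear diffusion equations," *Physica D*, vol. 64, pp. 35–65, 1993.

[6] P. Rosenau, "Fast and superfast diffusion processes," *Phys. Rev. Lett.*, vol. 74, pp. 1056–1059, 1995.

[7] V. A. Fateev, E. Onofri and Al. B. Zamolodchikov, "Integrable deformations of the O(3) sigma model. The sausage model," *Nucl. Phys. B*, vol. 406, pp. 521–565, 1993.

[8] P. Daskalopoulos, R. Hamilton and N. Šešum, "Classification of ancient compact solutions to the Ricci flow on surfaces," *J. Differential Geom.*, vol. 91, pp. 171–214, 2012.

[9] D. Bykov and D. Lüst, "Deformed σ-models, Ricci flow and Toda field theories," arXiv:2005.01812, 2020.

[10] A. Yu. Konyaev and V. S. Matveev, "Thoughts about potentials with finite-band spectrum and finite-dimensional reductions of integrable systems," arXiv:2411.02290, 2024.

[11] S. Kotani, "Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schrödinger operators," in *Stochastic Analysis (Katata/Kyoto, 1982)*. North-Holland, 1984, pp. 225–247.

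[12] I. Hur, M. McBride and C. Remling, "The Marchenko representation of reflectionless Jacobi and Schrödinger operators," arXiv:1401.7704, 2014.

[13] G. Segal and G. Wilson, "Loop groups and equations of KdV type," *Publ. Math. IHÉS*, vol. 61, pp. 5–65, 1985.

[14] S. Kotani, "KdV flow on generalized reflectionless potentials," *J. Math. Phys. Anal. Geom.*, vol. 4, pp. 490–528, 2008.

[15] A. V. Zhiber and A. B. Shabat, "Klein–Gordon equations with a nontrivial group," *Soviet Phys. Dokl.*, vol. 24, pp. 607–609, 1979.

[16] K. Nomizu, "On local and global existence of Killing vector fields," *Ann. of Math.*, vol. 72, pp. 105–120, 1960.
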